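\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
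\newcommand{\bS}{\mathbf{S}}
\newcommand{\Etr}{\mathcal{E}^{\mathrm{tr}}}
\newcommand{\et}{{e^{\mathrm{tst}}}}
\newcommand{\pinv}{\pi^{\textup{e-inv}}}
\newcommand{\padd}{\pi^{\mathrm{add}}}
\newcommand{\punif}{\pi^{\mathrm{unif}}}
\newcommand{\Padd}{\Pi^{\mathrm{add}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Worst-Case Optimal Policy Generalization\\ from Several Effect-Invariant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy for a new environment can draw on sets of covariates whose conditional treatment effects do not change between environments (e-invariant sets). \citet{source} select the best such set and prove that the resulting policy is worst-case optimal if an adversarial environment exists. In this paper, we treat the problem without that assumption. We construct an identifiable policy that combines all e-invariant sets, is never worse than theirs, and attains the largest reward that the remaining assumptions can guarantee. We give a necessary and sufficient condition for its worst-case optimality, strictly weaker than the existence of an adversarial environment. For covariates with product support, we then determine the exact factor that can be lost by selecting one set. It is the fractional chromatic index of the hypergraph of maximal e-invariant sets if this hypergraph is acyclic, and it is infinite otherwise. The same index governs the sensitivity to estimation error and to violations of e-invariance.
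\end{abstract}

\section{Introduction}
Decision rules are often learned in some environments, such as hospitals or users, and applied in another one where no outcomes have been recorded. This can only succeed if the environments have something in common. \citet{source} propose a mild requirement: for some subsets $S$ of the covariates, the conditional average treatment effect (CATE) given $X^S$ is the same in all environments. They call these sets e-invariant, compute an optimal policy for each of them, and deploy the one that does best under the test distribution of the covariates. Their main theorem states that this policy, $\pinv$, is at least as good as every constant policy. It also states that $\pinv$ is worst-case optimal if there is an adversarial environment, that is, one in which the covariates outside a single e-invariant set are useless.

When several e-invariant sets overlap, the invariances themselves can rule out such an environment. As an example, take the structural causal models
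\begin{equation}\label{eq:intro}
\mathcal S(e):\quad
\begin{cases}
X^1,X^2,X^3 \text{ independent and uniform on }\{-1,1\}\\
U\coloneqq eX^1X^2X^3+\epsilon_U\\
Y\coloneqq T\,(X^1X^2+X^1X^3+X^2X^3-2+U)+\epsilon_Y,
\end{cases}
\end{equation}
where $e\in\R$, the noise terms are independent and standard normal, $U$ is hidden, and the treatment $T\in\{0,1\}$ is chosen by a policy. Suppose that $e=1$ and $e=2$ are observed. The e-invariant sets are the proper subsets of $\{1,2,3\}$. The CATE given a pair is $x^ix^j-2$, and given a smaller set it is $-2$. Every e-invariant set therefore reports that treatment is harmful for everyone, and $\pinv$ never treats. However,
\begin{equation}\label{eq:agree}
\ind(x^1=x^2=x^3)=\tfrac14(1+x^1x^2+x^1x^3+x^2x^3),
\end{equation}
so the reward of the policy that treats exactly when the three covariates agree can be computed from the three invariant CATEs. It equals $1/4$ in every environment. This policy is optimal for $e=0$ and hence worst-case optimal, although it depends on a set that is not e-invariant.

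We call a policy \emph{additive} if, as in \eqref{eq:agree}, its treatment probabilities are sums of functions of e-invariant sets. The paper makes three contributions.
\begin{itemize}
\item[(1)] Generalization without an adversarial environment: In Section~\ref{sec:zero}, we show that the best additive policy is identifiable, does at least as well as $\pinv$ in every possible test environment, and has the best guarantee that any method can offer. We characterize when it is worst-case optimal. The theorem of \citet{source} is a special case.
\item[(2)] The exact cost of selecting one set: In Section~\ref{sec:cost}, we find the sharp approximation factor of $\pinv$ for every configuration of maximal e-invariant sets and any number of treatments, assuming product support. The factor is one if and only if these sets are pairwise disjoint.
\item[(3)] Approximate invariance and estimation: In Section~\ref{sec:approx}, we let the CATEs transfer only up to an error. The resulting loss bound is optimal up to a factor of four in the acyclic case, and it yields a finite-sample guarantee.
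\end{itemize}

\subsection{Further Related Work}
Worst-case optimality of a rule based on one invariant set has been proved for prediction \citep{rojas,christiansen} and for contextual bandits \citep{ipl}. More recently, \citet{kuehne} give sufficient conditions for worst-case optimality of the stable blanket and show by examples that they cannot simply be dropped, and \citet{xiang} studies stable blankets with hidden variables and cycles. These works look for conditions under which one set suffices. We describe the optimal rule when it does not, and we use no causal graph. \citet{pfister} average over invariant sets with constant weights. For policies, such an average cannot beat its best component, because rewards are linear.

Optimizing against all models compatible with the data is a classical idea in treatment choice \citep{manski} and has been applied to domain generalization \citep{kostin,jalaldoust}. \citet{oliveira} aggregate signals with unknown joint distribution and prove that, for two states and two actions, the best single signal is worst-case optimal. Our result for disjoint sets is an analogue of theirs. Here, however, the joint distribution of the covariates is known, the sets may overlap, and the uncertainty concerns the outcome.

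Several of our tools are borrowed. The minimax argument is standard. The role of acyclicity comes from the marginal problem and database theory \citep{vorobev,beeri}, and Lemma~\ref{lem:nonneg} is the usual elimination along a junction tree. The cyclic counterexamples adapt Bell-type inequalities \citep[see][]{abramsky,araujo}. The use of Markov's polynomial inequality in Lemma~\ref{lem:norm} follows a familiar device from the analysis of Boolean functions \citep[cf.][]{nisan}. To our knowledge, the optimal policy and the sharp constants obtained here are new.

\section{Effect-invariance and additive policies}
\subsection{Policy learning in several environments}
We work in the zero-shot setting of \citet{source}.

\begin{setting}[Zero-shot policy learning]\label{set}
Let $\cE$ be a set of environments and $\cT$ a set of $k\ge2$ treatments with a baseline $t_0$. Let $\Pi$ be the set of policies, that is, of Markov kernels $\pi(t|x)$ from $\cX\subseteq\R^d$ to $\cT$. In environment $e$ and under policy $\pi$, observed and hidden covariates are drawn as $(X,U)\sim\P^e_{X,U}$, then $T\sim\pi(\cdot|X)$, and then $Y\sim\P^e_{Y|X,U,T}$. The outcome $Y$ is integrable under every policy, and the distributions $\P^e_X$ have the same null sets.\footnote{This is how we read the full-support condition of \citet{source}. It allows conditional expectations to be compared across environments. Relations between functions of $x$ are understood up to these null sets.}

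We observe $n$ independent triples $(X_i,T_i,Y_i)$ from fixed environments $e_i$ and fixed, known, strictly positive policies $\pi^{\mathrm{tr}}_i$, and we put $\Etr\coloneqq\{e_1,\dots,e_n\}$. We also observe $m$ independent draws from the covariate distribution $Q\coloneqq\P^{\et}_X$ of a test environment $\et\in\cE$. We call $Q$ and the laws of the triples the \emph{observable distributions}.
\end{setting}

\paragraph{Notation} We write $\E^{e,\pi}$ for expectation in environment $e$ under $\pi$, and $\E_Q$ for expectation over $X\sim Q$. The policy $\pi_t$ always chooses $t$, and $\punif$ chooses uniformly. With $[\et]\coloneqq\{e\in\cE\mid\P^e_X=Q\}$, the relative reward and the worst-case objective are
\[
R_e(\pi)\coloneqq\E^{e,\pi}[Y]-\E^{e,\pi_{t_0}}[Y],\qquad V(\pi)\coloneqq\inf_{e\in[\et]}R_e(\pi).
\]
For functions $a,\tau$ on $\cX\times\cT$, including policies, we set
\[
\ip a\tau\coloneqq\E_Q\Big[\sum_{t\in\cT}a(X,t)\tau(X,t)\Big],\qquad \Phi(\tau)\coloneqq\E_Q\Big[\max_{t\in\cT}\tau(X,t)\Big]=\max_{\pi\in\Pi}\ip\pi\tau.
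\]

\subsection{Combining invariant treatment effects}
For $S\subseteq\{1,\dots,d\}$, the CATE in environment $e$ is
\[
\tau^S_e(x^S,t)\coloneqq\E^{e,\pi_t}[Y\mid X^S=x^S]-\E^{e,\pi_{t_0}}[Y\mid X^S=x^S],
\]
and $\tau_e$ is the CATE given all covariates. The sampling scheme and the tower property give, for $e\in[\et]$,
\begin{equation}\label{eq:basic}
R_e(\pi)=\ip\pi{\tau_e}\qquad\text{and}\qquad\tau_e^S(X^S,t)=\E_Q[\tau_e(X,t)\mid X^S].
\end{equation}
A set $S$ is \emph{e-invariant} with respect to a collection of environments if $\tau_e^S$ is the same for all of them. Let $\bS$ be the collection of sets that are e-invariant with respect to $\Etr$, and let $\tau^S$ be the common CATE of $S\in\bS$. Let $\cH$ be the collection of inclusion-maximal members of $\bS$. We keep the first two assumptions of \citet{source}.

\begin{assumption}\label{a:exist}
Some set is e-invariant with respect to $\cE$.
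\end{assumption}
\begin{assumption}[Generalizing environments]\label{a:gen}
Every $S\in\bS$ is e-invariant with respect to $\Etr\cup[\et]$.
\end{assumption}

For $S\in\bS$, let $\pi^S$ be a policy that depends only on $x^S$ and chooses a maximizer of $\tau^S(x^S,\cdot)$. Its relative reward in every $e\in[\et]$ is $v_S\coloneqq\Phi(\tau^S)\ge0$. The policy $\pinv$ is a $\pi^S$ with the largest $v_S$. By \eqref{eq:basic} and Jensen's inequality, $v_S$ is nondecreasing under inclusion, so
\begin{equation}\label{eq:einv}
V(\pinv)=\max_{S\in\cH}v_S.
\end{equation}
We search over a larger class.

\begin{definition}[Additive policies]\label{def:add}
Let $\cA$ be the weak$^*$ closure in $L^\infty(Q)$ of the space of sums $\sum_{S\in\cH}f_S(x^S)$ with bounded measurable $f_S$. A policy $\pi$ is \emph{additive} if $\pi(t|\cdot)\in\cA$ for all $t\in\cT$. The set of additive policies is denoted by $\Padd$.
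\end{definition}

The summands may be negative. Taking the closure adds nothing if $\cX$ is finite or if the covariates have product support (Lemma~\ref{lem:closed}).

\section{Zero-shot policy generalization through additive policies}\label{sec:zero}
Assumption~\ref{a:gen} confines the test CATE to the affine space
\[
\cC\coloneqq\big\{\tau\in L^1(Q)^{\cT}\ \big|\ \tau(\cdot,t_0)=0,\ \E_Q[\tau(X,t)\mid X^S]=\tau^S(X^S,t)\text{ for all }S\in\bS,\,t\in\cT\big\}.
\]
The additive policies are exactly those whose reward is determined by this information.

\begin{proposition}[Identifiability]\label{prop:id}
Assume Setting~\ref{set} and Assumptions~\ref{a:exist} and~\ref{a:gen}.
\begin{enumerate}
\item If $\pi\in\Padd$, then $\ip\pi\tau$ has the same value $v(\pi)$ for all $\tau\in\cC$. If $\pi\in\Pi\setminus\Padd$, then $\inf_{\tau\in\cC}\ip\pi\tau=-\infty$.
\item The observable distributions determine $\Padd$ and $v$, and $v$ attains its maximum $v^*$ on $\Padd$. Moreover, $v^*=\inf_{\tau\in\cC}\Phi(\tau)$.
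\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:id}.\end{proof}

Our proposed policy $\padd$ is any maximizer of $v$. If $\pi(t|x)=\sum_{S\in\cH}a_S(x^S,t)$ with bounded $a_S$, then
\begin{equation}\label{eq:value}
v(\pi)=\sum_{S\in\cH}\ip{a_S}{\tau^S},
\end{equation}
so for finite $\cX$, one finds $\padd$ by linear programming. We now state the third assumption of \citet{source}, followed by the condition that replaces it.

\begin{assumption}[Adversarial environment]\label{a:adv}
For some $e\in[\et]$ and some $S$ that is e-invariant with respect to $\cE$, we have $\max_t\tau_e(x,t)=\max_t\tau_e^S(x^S,t)$ for all $x$.
\end{assumption}
\begin{assumption}[Weakly adversarial environments]\label{a:weak}
For every $\delta>0$ there are a convex combination $\bar\tau$ of finitely many $\tau_e$, $e\in[\et]$, and a policy $\pi\in\Padd$ with $\ip\pi{\bar\tau}\ge\Phi(\bar\tau)-\delta$.
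\end{assumption}

Assumption~\ref{a:adv} requires a policy based on one set to be optimal in one environment. Assumption~\ref{a:weak} only requires an additive policy to be nearly optimal in a mixture of environments. The model \eqref{eq:intro} satisfies the latter but not the former.

\begin{theorem}[Generalizability]\label{thm:gen}
Assume Setting~\ref{set} and Assumptions~\ref{a:exist} and~\ref{a:gen}.
\begin{enumerate}
\item For every $e\in[\et]$,
\[
R_e(\padd)=v^*\ \ge\ R_e(\pinv)\ \ge\ \max_{t\in\cT}R_e(\pi_t).
\]
\item We have $V(\padd)\ge V(\pi)$ for all $\pi\in\Pi$ if and only if Assumption~\ref{a:weak} holds.
\item One can always add countably many environments to $[\et]$, leaving the observable distributions unchanged, so that Assumptions~\ref{a:exist}, \ref{a:gen} and~\ref{a:weak} hold and $V(\pi)=-\infty$ for every $\pi\notin\Padd$.
\item The policy $\pinv$ maximizes $V$ if and only if Assumption~\ref{a:weak} holds and $v^*=\max_{S\in\cH}v_S$. Assumption~\ref{a:adv} implies both conditions.
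\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

Parts (i) and (iv) contain the generalizability theorem of \citet{source}. Some condition is unavoidable in (ii), since $[\et]$ could consist of one environment with an unidentifiable optimal policy. Part (iii) needs no such condition. It shows that, whatever the observable distributions are, no method can guarantee more than $v^*$ from Assumptions~\ref{a:exist} and~\ref{a:gen}, and only the maximizers of $v$ guarantee that much. It also shows that the observable distributions never contradict Assumption~\ref{a:weak}. By (iv), they contradict Assumption~\ref{a:adv} whenever $v^*>\max_Sv_S$.

\section{The cost of selecting one e-invariant set}\label{sec:cost}
We next ask how far $\pinv$ can fall short of $v^*$. The answer depends only on the hypergraph $\cH$, provided that all combinations of covariate values can occur.

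\begin{assumption}[Product support]\label{a:prod}
The distribution $Q$ has the same null sets as a product probability measure $\nu=\nu_1\otimes\dots\otimes\nu_d$.
\end{assumption}

This allows dependent covariates. For instance, it holds for every positive density on $\R^d$.

\begin{definition}[Acyclicity and fractional chromatic index]
The family $\cH$ is \emph{acyclic} if it has an ordering $S_1,\dots,S_l$ such that, for each $i\ge2$, the set $S_i\cap(S_1\cup\dots\cup S_{i-1})$ is contained in some $S_j$ with $j<i$. Otherwise it is \emph{cyclic}. A \emph{matching} is a subfamily of pairwise disjoint sets. For $c\in[0,\infty)^{\cH}$, let
\begin{equation}\label{eq:chi}
\chi(\cH,c)\coloneqq\max\Big\{\sum_{S\in\cH}c_Sy_S\ \Big|\ y\ge0,\ \sum_{S\in M}y_S\le1\text{ for all matchings }M\subseteq\cH\Big\}.
\end{equation}
The \emph{fractional chromatic index} $\chi(\cH)$ is the value for $c\equiv1$.
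\end{definition}

This is the dual form of the usual definition \citep{scheinerman}, and $1\le\chi(\cH)\le|\cH|$. With $r\coloneqq\max_{S\in\cH}|S|$, we put
\begin{equation}\label{eq:K}
K\coloneqq\begin{cases}\chi(\cH)&\text{if $\cH$ is acyclic,}\\ k\,r^23^r\chi(\cH)&\text{if $\cH$ is cyclic.}\end{cases}
\end{equation}
A \emph{gate} is a family of measurable functions $w_S(x^S)\ge0$, $S\in\cH$, with $\sum_Sw_S(x^S)=1$. It decides, depending on the covariates, which e-invariant set is consulted.

\begin{proposition}[Upper bounds]\label{prop:upper}
Assume Setting~\ref{set} and Assumptions~\ref{a:exist}, \ref{a:gen} and~\ref{a:prod}.
\begin{enumerate}
\item If $\cH$ is acyclic, one can take $\padd=\sum_{S\in\cH}w_S\pi^S$ for a gate $w$, and
\[
v^*=\max_{\text{gates }w}\ \sum_{S\in\cH}\E_Q\big[w_S(X^S)\max_t\tau^S(X^S,t)\big]\le\chi\big(\cH,(v_S)_{S\in\cH}\big)\le\chi(\cH)\,V(\pinv).
\]
\item For every $\cH$, we have $v^*-v(\punif)\le(k-1)K\,\big(V(\pinv)-v(\punif)\big)$.
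\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

For the converse, call a nonempty family $\cH$ of nonempty subsets of $\{1,\dots,d\}$ \emph{admissible} if no member contains another. This covers every possible family of maximal sets except the trivial one, $\{\emptyset\}$. An \emph{$\cH$-model} is an instance of Setting~\ref{set} that satisfies Assumptions~\ref{a:exist}, \ref{a:gen}, \ref{a:weak} and~\ref{a:prod} and has $\cH$ as its family of maximal e-invariant sets.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $\cH$ be admissible and $k\ge2$.
\begin{enumerate}
\item For every $c\in[0,\infty)^{\cH}$, there is an $\cH$-model with $v_S=c_S$ for all $S\in\cH$, $v(\punif)=0$ and $v^*\ge\chi(\cH,c)$.
\item If $\cH$ is cyclic, there is an $\cH$-model with binary covariates in which $v^*>0$, although $\tau^S(\cdot,t)<0$ everywhere for all $S\in\bS$ and $t\ne t_0$.
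\end{enumerate}
In both cases, a finite $\cX$ and four environments suffice.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{theorem}[Exact approximation factor]\label{thm:factor}
Let $\cH$ be admissible and $k\ge2$. Let $\rho(\cH)$ be the infimum of all $\rho\ge0$ such that
\[
\max_{\pi\in\Pi}V(\pi)\le\rho\,V(\pinv)\quad\text{in every $\cH$-model with $k$ treatments,}
\]
where $\inf\emptyset=\infty$. Then
\[
\rho(\cH)=\begin{cases}\chi(\cH)&\text{if $\cH$ is acyclic,}\\ \infty&\text{if $\cH$ is cyclic.}\end{cases}
\]
In particular, $\pinv$ is worst-case optimal in all $\cH$-models if and only if the members of $\cH$ are pairwise disjoint. All $\cH$-models have a worst-case optimal policy of the form $\sum_Sw_S\pi^S$, with a gate $w$, if and only if $\cH$ is acyclic.
\end{theorem}
\begin{proof}See Appendix~\ref{app:factor}.\end{proof}

There are thus three regimes. For disjoint sets, it is enough to select one. For overlapping acyclic sets, it is enough to switch between their recommendations. For cyclic sets, it can be necessary to overrule all of them, as in \eqref{eq:intro}. If gains are measured from $\punif$ instead of $\pi_{t_0}$, Propositions~\ref{prop:upper}(ii) and~\ref{prop:lower}(i) show that the factor is of order $\chi(\cH)$ in all three regimes, for fixed $k$ and $r$.

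\begin{example}
For the chain $\cH=\{\{1,2\},\{2,3\},\dots,\{d-1,d\}\}$ with $d\ge3$, we have $\chi(\cH)=2$. Hence $\pinv$ earns at least $v^*/2$, however long the chain is. Suppose instead that $|\cH|\ge2$ and that any two members intersect in the same set $C\ne\emptyset$. Then $\cH$ is acyclic and $\chi(\cH)=|\cH|$. Since $w_S=1-\sum_{S'\ne S}w_{S'}$, a gate can depend only on $x^C$, so
\[
v^*=\E_Q\Big[\max_{S\in\cH}\E_Q\big[\max_t\tau^S(X^S,t)\,\big|\,X^C\big]\Big].
\]
Here $\padd$ selects the best set separately for each value of the shared covariates.
\end{example}

\section{Extension: Approximate e-invariance and estimation}\label{sec:approx}
In applications, CATEs are estimated and may transfer only approximately. Let $\cH$ now be any admissible family, for example the maximal sets accepted by an e-invariance test. Define $\Padd$ and $K$ from it as before. Under Assumption~\ref{a:prod}, let $q^S$ be the density of $X^S$ under $Q$ with respect to $\bigotimes_{j\in S}\nu_j$. Suppose that we have functions $\hat\phi^S(x^S,t)$, typically of the form $\hat q^S\hat\tau^S$, and a number $\varepsilon\ge0$ such that
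\begin{equation}\label{eq:err}
\int\max_t\big|\hat\phi^S(x^S,t)-q^S(x^S)\,\tau^S_{\et}(x^S,t)\big|\,d\nu(x)\le\varepsilon\qquad\text{for all }S\in\cH.
\end{equation}
This condition covers both kinds of error and replaces Assumptions~\ref{a:exist} and~\ref{a:gen}. The $\hat\phi^S$ need not be compatible with each other.

A \emph{representation} is a family $a=(a_S)_{S\in\cH}$ of bounded measurable functions for which $\pi_a(t|x)\coloneqq\sum_Sa_S(x^S,t)$ is a policy. Define
\[
\|a\|\coloneqq\sum_{S\in\cH}\Big\|\sum_t|a_S(\cdot,t)|\Big\|_\infty,\qquad
L(a)\coloneqq\sum_{S\in\cH}\sum_t\int a_S(\cdot,t)\,\hat\phi^S(\cdot,t)\,d\nu-\varepsilon\|a\|.
\]
Let $\hat\pi\coloneqq\pi_{\hat a}$, where $\hat a$ maximizes $L$ among the representations with $\|a\|\le K$.

\begin{theorem}[Stability]\label{thm:stab}
Let $\cH$ be admissible.
\begin{enumerate}
\item Assume Setting~\ref{set}, Assumption~\ref{a:prod} and \eqref{eq:err}. Then $\hat a$ exists, and
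\[
R_{\et}(\hat\pi)\ge\max\Big\{\sup_{\pi\in\Padd}R_{\et}(\pi)-2K\varepsilon,\ \ \max_{S\in\cH}\Phi(\tau^S_{\et})-2\varepsilon\Big\}.
\]
\item For every $\varepsilon>0$, there are two $\cH$-models with the same $Q$, both satisfying \eqref{eq:err} with $\hat\phi^S\equiv0$, such that every policy $\pi$ has $R_{\et}(\pi)\le v^*-\chi(\cH)\varepsilon/2$ in at least one of them.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}

By (ii), no rule based on $Q$ and $(\hat\phi^S)_S$ can replace $2K$ by a constant below $\chi(\cH)/2$. The second term in (i) shows that searching over the larger class never costs more than $2\varepsilon$ relative to the best single set.

For finite $\cX$, let $\hat q^S$ be the empirical density in the test sample. Let $\hat\tau^S(x^S,t)$ be the mean, over the training points with $X_i^S=x^S$, of
\[
O_i(t)\coloneqq Y_i\,\big(\ind(T_i=t)-\ind(T_i=t_0)\big)\big/\pi_i^{\mathrm{tr}}(T_i|X_i),
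\]
and let it be zero if there are no such points.

\begin{corollary}[Finite samples]\label{cor:finite}
Assume Setting~\ref{set} with finite $\cX$ and $|Y|\le1$, and Assumptions~\ref{a:exist}, \ref{a:gen} and~\ref{a:prod}. Let the family $\cH\ne\{\emptyset\}$ of maximal e-invariant sets be given. Suppose that $\pi^{\mathrm{tr}}_i\ge\eta>0$ and $\P^{e_i}(X^S=x^S)\ge\eta$ for all $i$, $S\in\cH$ and $x\in\cX$. Let $\alpha\in(0,1)$ satisfy
\[
s\coloneqq\sqrt{\frac{\log\big(2(k+1)|\cH|/(\eta\alpha)\big)}{2\min(n,m)}}\le\frac\eta2 .
\]
With $\hat\phi^S=\hat q^S\hat\tau^S$ and $\varepsilon=5s/\eta^2$, we have $V(\hat\pi)\ge v^*-10Ks/\eta^2$ with probability at least $1-\alpha$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

\section{Conclusion and future work}
Several e-invariant sets can together justify decisions that none of them justifies alone. The best additive policy uses all of this information and attains the best possible guarantee without an adversarial environment. Under product support, its largest possible advantage over a single set is determined exactly by the acyclicity and the fractional chromatic index of $\cH$.

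Some questions remain open. Our optimality statements use only the information in Assumptions~\ref{a:exist} and~\ref{a:gen}. Further knowledge, such as a tight bound on the effects, shrinks $\cC$ and can make non-additive policies useful, and we do not know the sharp factor in that case. For cyclic $\cH$, we have not optimized the dependence of $K$ on $k$ and $r$. Finally, Corollary~\ref{cor:finite} takes $\cH$ as given, and it would be useful to analyze testing and policy estimation jointly.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:id}}\label{app:id}
We use the following case of the minimax theorem of \citet{sion}. If a real function on the product of two convex subsets of topological vector spaces is affine and continuous in each argument, and one of the sets is compact, then supremum and infimum can be interchanged. By the Banach--Alaoglu theorem, $\Pi$ is a weak$^*$ compact convex subset of $L^\infty(Q)^{\cT}$. Hence, for every nonempty convex $\cK\subseteq L^1(Q)^{\cT}$,
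\begin{equation}\label{eq:minimax}
\max_{\pi\in\Pi}\ \inf_{\tau\in\cK}\ip\pi\tau=\inf_{\tau\in\cK}\Phi(\tau).
\end{equation}
The maximum is attained because an infimum of continuous functions is upper semicontinuous.

\emph{Part (i).} Let $\cN\coloneqq\{h\in L^1(Q)\mid\E_Q[h(X)\mid X^S]=0\text{ for all }S\in\cH\}$. This is the annihilator of the space of sums in Definition~\ref{def:add}. By the bipolar theorem,
\begin{equation}\label{eq:bipolar}
\cA=\{f\in L^\infty(Q)\mid\E_Q[fh]=0\text{ for all }h\in\cN\}.
\end{equation}
By \eqref{eq:basic} and Assumption~\ref{a:gen}, we have $\tau_e\in\cC$ for all $e\in[\et]$. Each member of $\bS$ is contained in a member of $\cH$, so the tower property gives
\[
\cC=\tau_{\et}+\{h\mid h(\cdot,t_0)=0\text{ and }h(\cdot,t)\in\cN\text{ for all }t\}.
\]
If $\pi\in\Padd$, then $\ip\pi\cdot$ is constant on $\cC$ by \eqref{eq:bipolar}. Now let $\pi\notin\Padd$. By Assumption~\ref{a:exist}, $\cH$ is nonempty, so $1\in\cA$. Since $\sum_t\pi(t|\cdot)=1$, there is a $t\ne t_0$ with $\pi(t|\cdot)\notin\cA$. By \eqref{eq:bipolar}, some $h\in\cN$ has $\E_Q[\pi(t|X)h(X)]\ne0$. Adding multiples of $h$ to $\tau_{\et}(\cdot,t)$ shows that $\ip\pi\cdot$ takes every real value on $\cC$.

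\emph{Part (ii).} The training policies are positive and depend only on $X$. Therefore $\E^{e_i,\pi_t}[Y\mid X=x]=\E[Y_i\mid X_i=x,T_i=t]$. The observable distributions thus determine $\tau_e^S$ for all $S$ and all $e\in\Etr$, and hence $\bS$, $\cC$, $\Padd$ and $v$. The set $\Padd$ is a nonempty weak$^*$ closed subset of $\Pi$, and $v=\ip\cdot{\tau_{\et}}$ is weak$^*$ continuous, so the maximum is attained. The last claim follows from part (i) and \eqref{eq:minimax} with $\cK=\cC$.\qed

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
\emph{Part (i).} Let $e\in[\et]$. Since $\tau_e\in\cC$, we have $R_e=v$ on $\Padd$. As $\pinv\in\Padd$, this gives the equality and the first inequality. If $\pinv=\pi^S$, then $R_e(\pinv)=\Phi(\tau^S)\ge\E_Q[\tau^S(X^S,t)]=R_e(\pi_t)$ for every $t$.

\emph{Part (ii).} Let $\cK\subseteq\cC$ be the convex hull of $\{\tau_e\mid e\in[\et]\}$. By linearity, $V(\pi)=\inf_{\tau\in\cK}\ip\pi\tau$, so \eqref{eq:minimax} gives $\max_\Pi V=\inf_\cK\Phi$. By part (i), $V(\padd)=v^*$. Thus $\padd$ maximizes $V$ if and only if $\inf_\cK\Phi\le v^*$. For every $\bar\tau\in\cK$, we have $\max_{\pi\in\Padd}\ip\pi{\bar\tau}=v^*$. The inequality is therefore equivalent to Assumption~\ref{a:weak}.

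\emph{Part (iii).} Given $\tau\in\cC$, define a new environment by
\begin{equation}\label{eq:newenv}
(X,U)\sim\P^{\et}_{X,U},\qquad Y\coloneqq\tau(X,T)+\epsilon_Y,
\end{equation}
with independent standard normal $\epsilon_Y$. Its covariate distribution is $Q$, its full CATE is $\tau$, and its CATE given any $S\in\bS$ is $\tau^S$. Adding it to $\cE$ preserves Assumption~\ref{a:gen}. It also preserves Assumption~\ref{a:exist}, because the set in that assumption belongs to $\bS$. The observable distributions do not change.

Since $L^1(Q)$ is separable, we can add one such environment for each element of a countable dense subset of $\cC$. By continuity, the enlarged model has $V(\pi)=\inf_{\tau\in\cC}\ip\pi\tau$ for all $\pi$. By Proposition~\ref{prop:id}, this equals $v(\pi)$ on $\Padd$ and $-\infty$ elsewhere. Hence $\padd$ maximizes $V$, and Assumption~\ref{a:weak} holds by part (ii).

\emph{Part (iv).} We have $\max_{S\in\cH}v_S=V(\pinv)\le v^*\le\max_\Pi V$. By part (ii), the last inequality is an equality exactly under Assumption~\ref{a:weak}. This proves the equivalence. If $e$ and $S$ are as in Assumption~\ref{a:adv}, then $\max_\Pi V\le\Phi(\tau_e)=v_S\le V(\pinv)$, so both inequalities are equalities.\qed

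\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
We begin with three lemmas, which use only Assumption~\ref{a:prod}. Let $\cD$ be the collection of all subsets of members of $\cH$. Let $E_j$ be the operator that integrates out $x^j$ with respect to $\nu_j$, and let
\[
P_A\coloneqq\prod_{j\in A}(I-E_j)\prod_{j\notin A}E_j,\qquad A\subseteq\{1,\dots,d\}.
\]
These are the mutually orthogonal projections of the Hoeffding decomposition of $L^2(\nu)$. The function $P_Af$ depends only on $x^A$, and
\[
\|P_Af\|_\infty\le2^{|A|}\|f\|_\infty,\qquad \E_\nu[f\mid X^B]=\sum_{A\subseteq B}P_Af .
\]
If $M$ is a matching, bounded functions $f_S(X^S)$, $S\in M$, are independent under $\nu$. Therefore
\begin{equation}\label{eq:indep}
\esssup\sum_{S\in M}f_S=\sum_{S\in M}\esssup f_S ,
\end{equation}
and the same holds for $\essinf$ and for $\osc\coloneqq\esssup-\essinf$.

\begin{lemma}\label{lem:closed}
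Every $f\in\cA$ satisfies $f=\sum_{A\in\cD}P_Af$. In particular, $f=\sum_{S\in\cH}f_S(x^S)$ with bounded $f_S$.
\end{lemma}
\begin{proof}
Let $A\notin\cD$, $q\coloneqq dQ/d\nu>0$ and $h\coloneqq P_Af/q\in L^1(Q)$. For $S\in\cH$ and bounded $g(x^S)$, we have $\E_Q[gh]=\int g\,P_Af\,d\nu=0$, since $A\not\subseteq S$. By weak$^*$ continuity, $0=\E_Q[fh]=\int(P_Af)^2d\nu$.
\end{proof}

\begin{lemma}\label{lem:nonneg}
If $\cH$ is acyclic, every nonnegative $f\in\cA$ is a sum $\sum_{S\in\cH}f_S(x^S)$ of bounded nonnegative functions.
\end{lemma}
\begin{proof}
Take an ordering $S_1,\dots,S_l$ as in the definition of acyclicity. By Lemma~\ref{lem:closed}, $f=\sum_{i}f_i(x^{S_i})$ with bounded $f_i$. We use induction on $l$, the case $l=1$ being clear. Let $B\coloneqq S_l\cap\bigcup_{i<l}S_i$, and choose $j<l$ with $B\subseteq S_j$. Define
\[
g(x^B)\coloneqq\essinf_{x^{S_l\setminus B}}f_l(x^{S_l}).
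\]
This function is bounded. By Fubini's theorem it is measurable and $f_l-g\ge0$. The sum $\sum_{i<l}f_i$ does not depend on $x^{S_l\setminus B}$. Taking the essential infimum over these coordinates in $f\ge0$ therefore gives $\sum_{i<l}f_i+g\ge0$. Absorb $g$ into $f_j$, apply the induction hypothesis to this sum, and take $f_l-g$ as the last summand.
\end{proof}

\begin{lemma}\label{lem:norm}
Every gate satisfies $\sum_{S\in M}\|w_S\|_\infty\le1$ for all matchings $M$. Every $\pi\in\Padd$ has a representation $a$ with $\|a\|\le K$, in the notation of Section~\ref{sec:approx}. If $\cH$ is acyclic, $a$ can be taken nonnegative.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:indep} and $\sum_{S\in M}w_S\le1$. If $\cH$ is acyclic, apply Lemma~\ref{lem:nonneg} to each $\pi(t|\cdot)$ to get a representation $a\ge0$. Then $w_S\coloneqq\sum_ta_S(\cdot,t)$ defines a gate. The vector $(\|w_S\|_\infty)_S$ is feasible in \eqref{eq:chi}, so $\|a\|\le\chi(\cH)$.

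Now let $\cH$ be cyclic, so that $r\ge1$. We show that every $f\in\cA$ with $0\le f\le1$ satisfies
\begin{equation}\label{eq:sidon}
\sum_{A\in\cD}\|P_Af\|_\infty\le r^23^r\chi(\cH).
\end{equation}
This suffices: assign each $A\in\cD$ to one $S\in\cH$ containing it, and let $a_S(\cdot,t)$ be the sum of $P_A\pi(t|\cdot)$ over the sets $A$ assigned to $S$. By Lemma~\ref{lem:closed}, $a$ represents $\pi$, and summing \eqref{eq:sidon} over the $k$ treatments gives $\|a\|\le K$.

Fix a matching $M$, and let $n(A)$ be the number of its members that meet $A$. For $z\in[0,1]$, put
\[
p_x(z)\coloneqq\sum_{J\subseteq M}z^{|J|}(1-z)^{|M|-|J|}\,\E_\nu[f\mid X^{\bigcup J}](x)=\sum_{A\in\cD,\ A\subseteq\bigcup M}z^{n(A)}P_Af(x).
\]
The equality holds because a set $A\subseteq\bigcup M$ lies in $\bigcup J$ exactly when $J$ contains all members of $M$ that meet $A$. For almost every $x$, the first expression lies in $[0,1]$ for all $z\in[0,1]$. The second is a polynomial of degree at most $r$, since $n(A)\le|A|\le r$. Its linear coefficient is $\sum_{S\in M}g_S(x^S)$, where $g_S\coloneqq\sum_{\emptyset\ne A\subseteq S}P_Af$.

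Markov's inequality \citep[Section~5.1]{borwein} states that a polynomial $p$ of degree at most $r$ satisfies $\max_{[0,1]}|p'|\le2r^2\max_{[0,1]}|p|$. Applied to $p_x-1/2$, it gives $|\sum_{S\in M}g_S|\le r^2$. By \eqref{eq:indep},
\[
\sum_{S\in M}\osc g_S\le2r^2 .
\]
For $\emptyset\ne A\subseteq S$ and any constant $\gamma$, we have $P_Af=P_A(g_S-\gamma)$. Hence $\|P_Af\|_\infty\le2^{|A|-1}\osc g_S$, and
\[
y_S\coloneqq\sum_{\emptyset\ne A\subseteq S}\|P_Af\|_\infty\le\tfrac12(3^r-1)\osc g_S .
\]
Thus $\sum_{S\in M}y_S\le r^2(3^r-1)$ for every matching $M$, and \eqref{eq:chi} yields $\sum_{S\in\cH}y_S\le r^2(3^r-1)\chi(\cH)$. Adding $|P_\emptyset f|\le1\le r^2\chi(\cH)$ proves \eqref{eq:sidon}.
\end{proof}

We now prove the proposition.

\emph{Part (i).} Put $\mu_S\coloneqq\max_t\tau^S(\cdot,t)$. This is nonnegative because $\tau^S(\cdot,t_0)=0$. For any gate $w$, the policy $\sum_Sw_S\pi^S$ is additive, and by \eqref{eq:value} its value is $\sum_S\E_Q[w_S\mu_S]$. This sum is therefore at most $v^*$. Conversely, take a nonnegative representation $a$ of a maximizer of $v$, and let $w_S\coloneqq\sum_ta_S(\cdot,t)$. Then $w$ is a gate and
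\[
v^*=\sum_{S\in\cH}\ip{a_S}{\tau^S}\le\sum_{S\in\cH}\E_Q[w_S\mu_S]\le\sum_{S\in\cH}\|w_S\|_\infty\,v_S\le\chi\big(\cH,(v_S)_S\big),
\]
where the last step uses Lemma~\ref{lem:norm}. The first inequality must be an equality, so this gate attains $v^*$. The final bound follows from \eqref{eq:chi} and \eqref{eq:einv}.

\emph{Part (ii).} Let $\tilde\tau^S\coloneqq\tau^S-k^{-1}\sum_t\tau^S(\cdot,t)$, and define $\tilde\tau_{\et}$ in the same way. Then $\Phi(\tilde\tau^S)=v_S-v(\punif)$. The $k$ numbers $\tilde\tau^S(x^S,t)$ sum to zero, so $\max_t|\tilde\tau^S|\le(k-1)\max_t\tilde\tau^S$. For a representation $a$ of $\padd$ with $\|a\|\le K$, we obtain
\[
v^*-v(\punif)=\ip{\padd}{\tilde\tau_{\et}}=\sum_{S\in\cH}\ip{a_S}{\tilde\tau^S}\le K(k-1)\max_{S\in\cH}\Phi(\tilde\tau^S).
\]
By \eqref{eq:einv}, this is the claim.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
We first show that any function on a suitable finite product can serve as the test CATE of an $\cH$-model.

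\begin{lemma}\label{lem:real}
Let $\cH$ be admissible, let $\cX$ be a product of $d$ nonempty finite sets of even size, let $Q$ be uniform, and let $g:\cX\to\R$. There is an $\cH$-model with four environments and test distribution $Q$ in which $\bS=\cD$ and $\tau_{\et}(\cdot,t)=g$ for all $t\ne t_0$. In this model, $v^*\ge\E_Q[fg]$ for every $f\in\cA$ with $0\le f\le1$.
\end{lemma}
\begin{proof}
Choose functions $\zeta_j(x^j)\in\{-1,1\}$ with mean zero. Put $\zeta_A\coloneqq\prod_{j\in A}\zeta_j$ and $h\coloneqq\sum_{A\notin\cD}\zeta_A$. For $e\in\{0,1,2\}$, let $X\sim Q$, let $U$ be constant, and let
\[
Y\coloneqq\ind(T\ne t_0)\big(g(X)+e\,h(X)\big)+\epsilon_Y
\]
with independent standard normal $\epsilon_Y$. Take $\Etr=\{1,2\}$, uniform training policies, and $\et=0$. For any set $B$,
\[
\E_Q[h\mid X^B]=\sum_{A\subseteq B,\ A\notin\cD}\zeta_A .
\]
The $\zeta_A$ are orthonormal, so this vanishes if and only if $B\in\cD$. Hence $\bS=\cD$, and Assumptions~\ref{a:exist}, \ref{a:gen} and~\ref{a:prod} hold.

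Minimizing $\Phi$ over $\cC$ is a finite linear program. By Proposition~\ref{prop:id}(ii) its value is $v^*$, which is finite and hence attained. Adding the environment \eqref{eq:newenv} for a minimizer makes Assumption~\ref{a:weak} hold and preserves the others. Finally, fix $t_1\ne t_0$. The policy that chooses $t_1$ with probability $f(x)$ and $t_0$ otherwise is additive and has value $\E_Q[fg]$.
\end{proof}

\emph{Part (i).} Let each covariate be a pair $X^j=(C^j,Z^j)\in\cH\times\{-1,1\}$, coded as a real number. Thus each covariate names a member of $\cH$ and carries a sign. For $S\in\cH$, define
\[
b_S(X^S)\coloneqq\prod_{j\in S}\ind(C^j=S)\,Z^j,\qquad p_S\coloneqq\E_Q[b_S^2]=|\cH|^{-|S|}.
\]
As $S\ne\emptyset$, the function $b_S$ takes each of the values $\pm1$ with probability $p_S/2$ and is zero otherwise. Apply Lemma~\ref{lem:real} to
\begin{equation}\label{eq:g}
g\coloneqq\sum_{S\in\cH}\frac{2c_S}{p_S}\,b_S .
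\end{equation}
If $S$ and $S'$ are distinct members of $\cH$, there is a $j\in S'\setminus S$, and averaging over $Z^j$ gives $\E_Q[b_{S'}\mid X^S]=0$. Hence $\tau^S(\cdot,t)=2c_Sb_S/p_S$ for $t\ne t_0$, and $v_S=c_S$. Moreover $\E_Q[g]=0$, so $v(\punif)=0$.

Let $y$ attain the maximum in \eqref{eq:chi}. A covariate names only one set, so at each $x$ the sets with $b_S(x^S)\ne0$ form a matching. Therefore
\begin{equation}\label{eq:f}
f\coloneqq\tfrac12\Big(1+\sum_{S\in\cH}y_Sb_S\Big)\in\cA
\end{equation}
takes values in $[0,1]$, and $v^*\ge\E_Q[fg]=\sum_Sy_Sc_S=\chi(\cH,c)$.

\emph{Part (ii).} Let $G$ be the graph on $\bigcup\cH$ in which two vertices are adjacent if some member of $\cH$ contains both. By \citet[Theorem~3.4]{beeri}, $\cH$ is acyclic if and only if every clique of $G$ lies in $\cD$ and $G$ has no chordless cycle of length at least four. Let $\cX=\{-1,1\}^d$. By Lemma~\ref{lem:real}, it suffices to find $g$ and $f\in\cA$ such that $0\le f\le1$, $\E_Q[fg]>0$, and $\E_Q[g\mid X^S]<0$ for all $S\in\cD$.

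\emph{Case 1: some clique is not in $\cD$.} Let $W$ be a minimal such clique. All its proper subsets lie in $\cD$, and $|W|\ge3$. Relabel so that $\{1,2,3\}\subseteq W$, and put
\[
f(x)\coloneqq\ind(x^1=x^2=x^3)\prod_{j\in W\setminus\{1,2,3\}}\ind(x^j=1),\qquad g\coloneqq4f-3 .
\]
By \eqref{eq:agree}, $f$ is a sum of functions of proper subsets of $W$, so $f\in\cA$. Also $\E_Q[fg]=\E_Q[f]>0$. Every $S\in\cD$ misses some $j\in W$. If $f(x)=1$, then flipping $x^j$ makes $f$ zero. Hence $\E_Q[f\mid X^S]\le1/2$ and $\E_Q[g\mid X^S]\le-1$.

\emph{Case 2: there is a chordless cycle, say $1,\dots,l$ with $l\ge4$.} Let $u_j\coloneqq x^jx^{j+1}$ for $j<l$, let $u_l\coloneqq-x^lx^1$, and let $u\coloneqq\sum_ju_j$. The $u_j$ are orthonormal and have mean zero. Their product is $-1$, so $-l\le u\le l-2$. Choose $\gamma$ with $1<\gamma<l/(l-2)$, and put
\[
f\coloneqq\frac{l-2-u}{2l}\in\cA,\qquad g\coloneqq-u-\gamma .
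\]
Then $0\le f\le1$ and $\E_Q[fg]=(l-\gamma(l-2))/(2l)>0$. Every $S\in\cD$ is a clique of $G$ and so contains at most one edge of the cycle. We have $\E_Q[u_j\mid X^S]=0$ unless $S$ contains the $j$th edge. Hence $\E_Q[g\mid X^S]\le1-\gamma<0$.\qed

\subsection{Proof of Theorem~\ref{thm:factor}}\label{app:factor}
By Theorem~\ref{thm:gen}, $\max_\Pi V=v^*$ in every $\cH$-model.

Let $\cH$ be acyclic. Proposition~\ref{prop:upper}(i) gives $\rho(\cH)\le\chi(\cH)$ and a worst-case optimal gated policy. Proposition~\ref{prop:lower}(i) with $c\equiv1$ gives a model with $V(\pinv)=1$ and $v^*\ge\chi(\cH)$. Hence $\rho(\cH)=\chi(\cH)$.

Let $\cH$ be cyclic. In the model of Proposition~\ref{prop:lower}(ii), every $\pi^S$ equals $\pi_{t_0}$. Thus $\pinv$ and all gated policies have value $0<v^*$, and $\rho(\cH)=\infty$.

Finally, a family of pairwise disjoint sets is acyclic and is itself a matching, so $\rho(\cH)=1$. If two members intersect, the vector $y$ that is one on these two and zero elsewhere is feasible in \eqref{eq:chi}. In that case $\rho(\cH)\ge\chi(\cH)\ge2$.\qed

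\subsection{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
\emph{Part (i).} Regard each $a_S$ as an element of $L^\infty(\bigotimes_{j\in S}\nu_j)^{\cT}$. The map $a\mapsto\sum_Sa_S$ is weak$^*$ continuous, and $\|\cdot\|$ is weak$^*$ lower semicontinuous because it is a dual norm. The representations with $\|a\|\le K$ therefore form a weak$^*$ compact set, which is nonempty by Lemma~\ref{lem:norm}. On this set $L$ is upper semicontinuous, so $\hat a$ exists.

By \eqref{eq:basic}, every representation satisfies
\[
R_{\et}(\pi_a)=\sum_{S\in\cH}\sum_t\int a_S(\cdot,t)\,q^S\,\tau^S_{\et}(\cdot,t)\,d\nu .
\]
By \eqref{eq:err}, replacing $q^S\tau^S_{\et}$ with $\hat\phi^S$ changes this sum by at most $\varepsilon\|a\|$. Hence
\[
R_{\et}(\pi_a)-2\varepsilon\|a\|\le L(a)\le R_{\et}(\pi_a).
\]
For every representation with $\|a\|\le K$, it follows that
\[
R_{\et}(\hat\pi)\ge L(\hat a)\ge L(a)\ge R_{\et}(\pi_a)-2\varepsilon\|a\| .
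\]
Lemma~\ref{lem:norm} now gives the first bound. For $S\in\cH$, a policy that maximizes $\tau^S_{\et}$ pointwise and depends only on $x^S$ has reward $\Phi(\tau^S_{\et})$ and a representation of norm $1\le K$. This gives the second bound.

\emph{Part (ii).} Take $g$ and $f$ from \eqref{eq:g} and \eqref{eq:f} with $c\equiv\varepsilon/2$, and apply Lemma~\ref{lem:real} to $g$ and to $-g$. In both models $\E_Q[\max_t|\tau^S(X^S,t)|]=\varepsilon$ for all $S\in\cH$, so \eqref{eq:err} holds with $\hat\phi^S\equiv0$. Using $f$ in the first model and $1-f$ in the second shows that $v^*\ge\chi(\cH)\varepsilon/2$ in both. The rewards of any policy in the two test environments sum to zero, so one of them is nonpositive.\qed

\subsection{Proof of Corollary~\ref{cor:finite}}\label{app:finite}
We have $\eta\le1/k\le1/2$, $|O_i(t)|\le1/\eta$ and $|\tau^S|\le2\le1/\eta$. For $S\in\cH$, the vector $X^S$ takes at most $1/\eta$ values. Fix $S$, $x^S$ and $t\ne t_0$. By e-invariance, the independent variables
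\[
W_i\coloneqq\big(O_i(t)-\tau^S(x^S,t)\big)\,\ind(X_i^S=x^S)
\]
have mean zero, and they lie in an interval of length $2/\eta$. Apply Hoeffding's inequality to their average and to the training and test frequencies of $x^S$. In total there are at most $(k+1)|\cH|/\eta$ such averages. By a union bound, with probability at least $1-\alpha$, all averages of the $W_i$ are at most $2s/\eta$ in absolute value and all frequencies are within $s$ of their means.

On this event, each training frequency is at least $\eta-s\ge\eta/2$, so $|\hat\tau^S-\tau^S|\le4s/\eta^2$. By Assumption~\ref{a:gen}, $\tau^S_{\et}=\tau^S$. The left-hand side of \eqref{eq:err} is therefore at most
\[
\int\hat q^S\max_t|\hat\tau^S-\tau^S|\,d\nu+2\int|\hat q^S-q^S|\,d\nu\le\frac{4s}{\eta^2}+\frac{2s}{\eta}\le\frac{5s}{\eta^2}.
\]
Theorem~\ref{thm:stab}(i) gives $R_{\et}(\hat\pi)\ge v^*-10Ks/\eta^2$. Since $\hat\pi$ is additive, $V(\hat\pi)=R_{\et}(\hat\pi)$.\qed

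\end{document}
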